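# Channel Universality for Spiked Matrix Models with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp limits for low-rank matrix estimation have been derived mainly for noise with independent entries and for rotationally invariant noise. Once the entries of a correlated noise matrix are deleted, quantized or perturbed, it belongs to neither class. We prove that such models nevertheless reduce to the rotationally invariant one. The correlated noise is drawn from a strongly convex trace ensemble, and each entry is then either erased or corrupted by independent symmetric log-concave noise with light tails. For all i.i.d. priors, every fixed rank and every signal-to-noise ratio, the mutual information per dimension is asymptotically that of a fully observed model whose entrywise noise is Gaussian. The equivalence is uniform over all side information about the signal. The Gaussian variance solves a scalar equation that balances a classical Fisher information against a free Fisher information. For Gaussian priors we deduce the minimum mean squared error in closed form, and with it the recovery threshold for principal component analysis with missing data and correlated noise.

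## I. Introduction

The matrices to which Principal Component Analysis (PCA) is applied usually carry two kinds of noise. A background of many weak factors correlates the entries. The measurement process then acts on each entry separately: it adds error, rounds the value, or fails to record it. A spiked model containing both is

$$
Y_{ij}=\frac{\lambda}{\sqrt N}(uv^\top)_{ij}+z_{ij}+\xi_{ij}\quad\text{for the observed pairs }(i,j).\tag{1}
$$

Here $uv^\top\in\mathbb R^{N\times M}$ is a low-rank signal, $\lambda$ is the signal-to-noise ratio (SNR), $z$ is rotationally invariant (RI), and the $\xi_{ij}$ are independent.

When all noise entries are independent, the information-theoretic (IT) limits follow from *channel universality*. An entrywise channel can be exchanged for the Gaussian channel with the same Fisher information [2], [3], which has been solved [4]. The principle extends to inhomogeneous noise [5]. PCA with missing entries has also been analyzed for independent noise [6], and sharp results exist for Gaussian noise with known row and column covariances [7].

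The other well-studied case is that of $\xi=0$ with no missing entries. There the outliers are understood [8], and orthogonal approximate message passing (OAMP) has a rigorous state evolution [9], [10]. Replica predictions for the IT limits were obtained for symmetric matrices in [11], [12], and for rectangular matrices by Chen, Skerk, Barbier, Camilli, Ma and Zhang [1], whose paper is our starting point. They point out that the known universality reductions do not cover correlated noise. The methods for RI noise do not cover (1) either, because erasures and non-Gaussian entries destroy rotational invariance.

The closest work on the mixed setting concerns estimating $z$ itself, without a spike. He et al. [13] conjectured a state evolution for that problem, and Yun and Dudeja [14] proved the corresponding predictions for three-step estimators in the symmetric case. Those results describe quantities of order $N^2$. The information about a spike has order $N$ and is a difference of two entropies of order $N^2$, so it cannot be read from the leading order of the denoising problem.

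*Contributions.* First, we prove channel universality for correlated noise. Up to $o(N)$, model (1) has the same mutual information as the fully observed RI model

$$
Y^*=\frac{\lambda}{\sqrt N}uv^\top+z+\sqrt{\Delta_*}\,G,\tag{2}
$$

where $G$ has i.i.d. standard Gaussian entries. Second, we identify $\Delta_*$. It depends on the spectrum of $z$, and in general it is neither the variance of $\xi$ nor its inverse Fisher information. Third, for Gaussian priors we compute the minimum mean squared error (MMSE) of (1).

The proof exchanges one observation at a time, as in [15], [16], and uses Langevin dynamics for a convex matrix model, as in [17], [18]. Its main new estimate says that the spike changes the conditional law of a noise entry, given the other observations, only through its location. The error is $o(N^{-1/2})$, whereas concentration alone gives $O(N^{-1/2})$, which is not enough.

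*Status of the Results.* All lemmas and theorems are proved, with no restriction on the SNR. We do not prove the replica formula for (2) with general priors. Theorem 1 shows that any formula for the limiting mutual information holds for (1) exactly when it holds for (2). We make no claim about efficient algorithms.

*Organization.* Section II collects standard tools, and Section III specifies the model. Section IV states the results, and Section V proves the equivalence. The Appendices contain the dynamical estimates and the spectral computations.

## II. Preliminaries on Log-Concave Measures and Random Matrices

We write $\mathcal E=\mathbb R^{N\times M}$. Its coordinates $e=(i,j)$ are called sites, and $E_e$ are the elementary matrices. The Euclidean norm is $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_\infty$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. The entrywise product is $\circ$. The letter $G$ denotes an independent standard Gaussian of the appropriate shape. The Fisher information of a real random variable is $J(\cdot)$, and $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. Constants $c,C>0$ do not depend on $N$.

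*Log-Concave Measures.* A density $q\propto e^{-\phi}$ is $c$-strongly log-concave ($c$-SLC) if $\phi(x)-c\|x\|^2/2$ is convex. It then satisfies the Poincaré, log-Sobolev and transport inequalities [19]:

$$
\operatorname{Var}_qf\le\tfrac1c\,\mathbb E_q\|\nabla f\|^2,\qquad \operatorname{Ent}_qf^2\le\tfrac2c\,\mathbb E_q\|\nabla f\|^2,
$$
$$
\tfrac c2W_2^2(q',q)\le{\rm KL}(q'\|q)\le\tfrac1{2c}\,\mathbb E_{q'}\|\nabla\log(q'/q)\|^2.\tag{3}
$$

It is also a $c^{-1/2}$-Lipschitz image of a standard Gaussian [21]. Marginals and convolutions of SLC laws are SLC with dimension-free constants. If $t$ and $\xi$ are independent log-concave scalars, Efron's theorem shows that $s\mapsto\mathbb E[t\mid t+\xi=s]$ is $1$-Lipschitz [20].

*Covariance Representation.* Let $q$ be SLC with smooth $\phi$ and bounded $\nabla^2\phi$. Let $dz_t=-\nabla\phi(z_t)dt+\sqrt2\,dW_t$ be stationary, and let $\partial_tP_{t,s}=-\nabla^2\phi(z_t)P_{t,s}$ with $P_{s,s}=I$. Then [22]

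$$
\operatorname{Cov}_q(f,g)=\int_0^\infty\mathbb E\langle\nabla f(z_t),P_{t,0}\nabla g(z_0)\rangle\,dt.\tag{4}
$$

*Gaussian and Discrete Inequalities.* Let $\omega,\omega'$ be i.i.d. centered Gaussian elements and let $B$ be a Lipschitz map with differential $DB$. For any norm and $L\ge1$, Pisier's inequality [23] states

$$
\mathbb E\|B(\omega)-\mathbb EB\|^L\le(\pi/2)^L\,\mathbb E\|DB(\omega)\omega'\|^L.\tag{5}
$$

For independent signs $\epsilon_e$, matrices $\mathsf M_e$ of size polynomial in $N$, and $L=\log N$, the noncommutative Khintchine inequality [24] gives

$$
\Big(\mathbb E\big\|\textstyle\sum_e\epsilon_e\mathsf M_e\big\|_{\rm op}^L\Big)^{1/L}\le C\sqrt L\,\Big(\big\|\sum_e\mathsf M_e^\top\mathsf M_e\big\|_{\rm op}+\big\|\sum_e\mathsf M_e\mathsf M_e^\top\big\|_{\rm op}\Big)^{1/2}.\tag{6}
$$

Finally, let $f$ be a function of independent finitely supported variables, and let $f^{(j)}$ be any function not depending on the $j$-th variable. Tensorization [25] gives

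$$
\operatorname{Var}f\le\sum_j\mathbb E(f-f^{(j)})^2,\qquad\operatorname{Ent}f^2\le C'\sum_j\mathbb E(f-f^{(j)})^2,\tag{7}
$$

where $C'$ depends only on the smallest positive probability of a value.

## III. The Spiked Matrix Model with Correlated and Entrywise Noise

Let $M\ge N\to\infty$ with $M/N\to\alpha\in[1,\infty)$. The data matrix of [1] corresponds to $Y/\sqrt N$. The following ingredients are independent.

**(A1) Signal.** The matrices $u\in\mathbb R^{N\times k}$ and $v\in\mathbb R^{M\times k}$ are independent, and $k$ is fixed. Each has i.i.d. rows, drawn from a fixed prior with finite second moment. We put $X=(u,v)$ and $m=\lambda uv^\top/\sqrt N$.

**(A2) Correlated noise.** The matrix $z$ has density proportional to $e^{-H}$, where

$$
H(z)=\frac N2\operatorname{Tr}V(zz^\top/N).
$$

The function $w(x)=V(x^2)/2$ is smooth, $0<c_0\le w''\le C_0$, and $w''$ is constant outside a compact set.

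**(A3) Entrywise noise.** Each site has a known label $\ell_e$, drawn i.i.d. from a law $p$ on a finite set. If $\ell_e=\emptyset$, the entry is missing, and we assume $p_\emptyset<1$. Otherwise $\xi_e$ is an independent copy of a variable $\xi^{\ell_e}$. Each $\xi^\ell$ is symmetric and log-concave, and is either bounded or strongly log-concave. We allow $\xi^\ell=0$. The observation $Y$ includes the labels.

Let $\mu_\Delta$ be the limiting eigenvalue distribution of $yy^\top/N$ for $y=z+\sqrt\Delta\,G$. It is the rectangular free convolution of the equilibrium measure of the ensemble with a Marchenko–Pastur law [26]. We define its free Fisher information by

$$
\Phi(\Delta)=\sup_\psi\frac1\alpha\left\{2\iint\frac{\gamma\psi(\gamma)-\gamma'\psi(\gamma')}{\gamma-\gamma'}\,d\mu_\Delta\,d\mu_\Delta+\int\big[2(\alpha-1)\psi-\gamma\psi^2\big]d\mu_\Delta\right\},\tag{8}
$$

where $\psi$ ranges over polynomials. For a regular density this is the quantity $\alpha^{-1}\big[\frac{4\pi^2}3\int\gamma\mu_\Delta(\gamma)^3d\gamma+(\alpha-1)^2\int\gamma^{-1}d\mu_\Delta\big]$ familiar from matrix denoising [27]. Only (8) is used below.

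**Lemma 1.** (a) Let $e^{-F}$ be the density of $y=z+\sqrt\Delta\,G$. Then $\Phi_N(\Delta):=\mathbb E\|\nabla F(y)\|^2/NM\to\Phi(\Delta)$, and

$$
\inf_\psi\lim_{N\to\infty}\frac1{NM}\mathbb E\|\nabla F(y)-\psi(yy^\top/N)y\|^2=0.
$$

(b) The system

$$
\frac1{\sigma^2+\Delta}=\Phi(\Delta)=\sum_{\ell\ne\emptyset}p_\ell\,J(\xi^\ell+\sigma G)\tag{9}
$$

has a unique solution with $\sigma_*>0$ and $\Delta_*\ge0$. If each $\xi^\ell$ is replaced by $\xi^\ell+\sqrt\tau G$, the solution is continuous at $\tau=0$.

The proof is in Appendix B. For a single label and no missing entries, (9) is the fixed point equation of the state evolution conjectured in [13] for estimating $z$.

## IV. Information-Theoretic Results

We call $S$ *side information* if $(X,S)$ is independent of the noise and the labels.

**Theorem 1 (Channel Universality).** Assume (A1)–(A3), and let $\Delta_*$ be given by (9). For every $\lambda\ge0$,

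$$
\lim_{N\to\infty}\ \sup_S\ \frac1N\big|I(X;Y\mid S)-I(X;Y^*\mid S)\big|=0,
$$

where the supremum is over all side information, including none.

As in [1], sign ambiguities are removed by weak side information. Put $S_h=(\sqrt h\,u+G,\sqrt h\,v+G')$. Let ${\rm mmse}_N(h)=N^{-1}\mathbb E\|u-\mathbb E[u\mid Y,S_h]\|^2$, and define ${\rm mmse}_N^*(h)$ in the same way from $Y^*$.

**Corollary 1 (Minimum Mean Squared Error).** For $0\le h'<h$,

$$
{\rm mmse}_N(h)\le{\rm mmse}^*_N(h')+o(1),\qquad{\rm mmse}_N^*(h)\le{\rm mmse}_N(h')+o(1).
$$

In particular, the two errors agree when $N\to\infty$ and then $h\downarrow0$. The same holds for $v$.

*Proof.* Keep the SNR of the side information on $v$ at $h$, and raise that on $u$ from $h'$ to $h$. By the I-MMSE relation [28], the mutual information increases by half the integral of the squared error on $u$. By Theorem 1, the increments in the two models differ by $o(N)$. The errors are monotone in both SNRs, which gives the claim. ∎

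For Gaussian priors the common value is explicit. Put $\mu_*=\mu_{\Delta_*}$ and

$$
\mathcal S(x)=\int\frac{d\mu_*(\gamma)}{x-\gamma},\qquad\mathcal C(x)=x\,\mathcal S(x)^2+(\alpha-1)\mathcal S(x).
$$

Let $\chi$ be the probability measure with Stieltjes transform $\mathcal S/(1-\lambda^2\mathcal C)$. Let $m_{\sf u}$ be the mass of the part of $\chi$ that is singular with respect to $\mu_*$.

**Theorem 2 (Gaussian Priors).** If $k=1$ and both priors are standard Gaussian, then

$$
\lim_{h\downarrow0}\liminf_{N\to\infty}{\rm mmse}_N(h)=\lim_{h\downarrow0}\limsup_{N\to\infty}{\rm mmse}_N(h)=1-m_{\sf u}.
$$

Suppose that $\mu_*$ has a Hölder density and that $\lambda^2\mathcal C(x)=1$ has finitely many real solutions outside its support. Then [10, Lemma 2] gives

$$
m_{\sf u}=\sum_{x:\ \lambda^2\mathcal C(x)=1}\frac{-\mathcal S(x)}{\lambda^2\mathcal C'(x)}.
$$

Thus, with infinitesimal side information, $u$ can be weakly recovered from (1) exactly when the equivalent matrix (2) has an outlier.

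*Missing Data.* If each entry is observed exactly with probability $p$ and is otherwise missing, (9) becomes

$$
\Delta_*\Phi(\Delta_*)=1-p.
$$

Let $\varrho=\lim\mathbb Ez_{11}^2$. A constant $\psi$ in (8) gives $\Phi(\Delta)\ge1/(\varrho+\Delta)$, so $\Delta_*\le\varrho(1-p)/p$. This bound is the variance of the error made by filling with zeros and dividing by $p$.

*Non-Gaussian Noise.* For one label and no missing entries, the Stam and Cramér–Rao inequalities give $1/J(\xi)\le\Delta_*\le\operatorname{Var}\xi$. Quantization with subtractive dither corresponds to uniform $\xi$, and then both inequalities are strict.

*Polynomial Potentials.* The condition at infinity in (A2) is a convenience. If only $w''\ge c_0$, then $\|z\|_{\rm op}\le R\sqrt N$ with probability $1-O(e^{-cN})$, where $R$ depends on $c_0$ and $\alpha$. Modifying $w$ outside $[-R,R]$, keeping $w''\ge c_0$, therefore changes the law of $z$ by $O(e^{-cN})$ in total variation. Hence the MMSE statements also hold for potentials such as $V(\gamma)=\gamma+\gamma^2$, and so does Theorem 1 for finitely supported priors.

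*Consistency Check for Independent Noise.* If $V(\gamma)=\gamma/\varrho$, then $z$ has i.i.d. Gaussian entries and $\Phi(\Delta)=1/(\varrho+\Delta)$. Thus $\sigma_*^2=\varrho$, and the total noise variance in (2) is the inverse of $\sum_\ell p_\ell J(\xi^\ell+\sqrt\varrho\,G)$. This is the classical rule of [2], [3].

## V. Derivation of the Information-Theoretic Results by Interpolation

### A. Reformulating the Problem

Let $y$ be the observed part of $z+\xi$, and let $e^{-F}$ be its density given the labels. We regard $F$ as a function on $\mathcal E$ that ignores the missing coordinates. Conditioning on $y$ always includes conditioning on the labels. The function $F$ is convex, and $\nabla^2F=\mathbb E[\nabla^2H\mid y]-\operatorname{Cov}(\nabla H\mid y)\preceq C_0$. Define

$$
\eta=\nabla F(y+m)-\nabla F(y),\qquad\|\eta\|\le C_0\|m\|.
$$

The quantity $I=I(X;Y\mid S)$ is the difference of the conditional entropies of $y+m$ and $y$. The score of $y+m$ given $S$ and the labels is $-\mathbb E[\nabla F(y)\mid Y,S]$. Put $\mathsf e=\nabla F(y)-\mathbb E[\nabla F(y)\mid Y,S]$. Since $\nabla F(y+m)$ is a function of $Y$,

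$$
\mathbb E\|\mathsf e\|^2\le\mathbb E\|\eta\|^2\le C_0^2\,\mathbb E\|m\|^2\le CN.
$$

If Gaussian noise of variance $\tau$ is added to the observed entries, de Bruijn's identity gives $\partial_\tau I=-\frac12\mathbb E\|\mathsf e\|^2$. If $m$ moves along a segment with velocity $\dot m(X)$, then $\dot I=-\mathbb E\langle\dot m,\mathsf e\rangle$, because $\nabla F(y)$ is centered and independent of $X$.

Hence $I/N$ changes by $O(\tau)$ under smoothing, and by $O(\delta)$ when the rows of $u$ and $v$ are quantized with $L^2$ error $\delta$. This holds uniformly in $S$, and also for (2). By Lemma 1(b), we may therefore assume that:

- both priors are finitely supported, so $\|m\|_\infty\le K/\sqrt N$;
- the noise at a site with label $\ell$ is $\xi^\ell+\sqrt\tau G$, for a fixed $\tau>0$.

From now on $(\sigma_*,\Delta_*)$ refers to this model, and constants may depend on $\tau$ and $K$. Equation (9) implies $\Delta_*\ge\tau$.

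We introduce a *reference* label $\sf r$ with $\xi^{\sf r}=0$ and a *Gaussian* label $\sf g$ with $\xi^{\sf g}=\sqrt{\Delta_*-\tau}\,G$. Model (2) is the model in which all labels equal $\sf g$. Put $J_\ell(\rho)=J(\xi^\ell+\sqrt\rho\,G)$, $J_\emptyset=0$ and $\rho_*=\sigma_*^2+\tau$. Then (9) reads

$$
\sum_\ell p_\ell J_\ell(\rho_*)=J_{\sf g}(\rho_*)=\Phi(\Delta_*).\tag{10}
$$

Let $e^{-U_\ell}$ be the density of $\xi^\ell+\sqrt\tau G$, and put $U_\emptyset=0$. Each $U_\ell$ is even. Given the sum, the law of $\xi^\ell$ is $\tau^{-1}$-SLC. We have $U_\ell''=\tau^{-1}-\tau^{-2}\operatorname{Var}(\xi^\ell\mid\cdot)$, and the higher derivatives are multiples of higher conditional cumulants. The derivatives of orders two to four are therefore bounded.

Moreover $U_\ell''\ge c$ for $\ell\ne\emptyset$. For SLC noise this is stability under convolution. For bounded noise the conditional variance is continuous, is strictly less than $\tau$, and vanishes at infinity. Consequently $y$ is $c$-SLC, uniformly in the labels. The posterior law of $z$ given $y$ is

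$$
\pi^y(dz)\propto\exp\Big(-H(z)-\sum_eU_{\ell_e}(z_e-y_e)\Big)dz.
$$

### B. Response of a Single Entry to the Spike

Let $\mathcal R$ be the set of sites with label $\sf r$, and define

$$
\Lambda_e(y)=\partial_e^2F(y),\qquad\Theta_e=\Lambda_e(y+m)-\Lambda_e(y)=\partial_e\eta_e.
$$

We write $\mathbb E_y$ and $\operatorname{Var}_y$ for averages over the noise with the labels and the signal fixed.

**Lemma 2.** The following hold uniformly over all label configurations and all $m$ with $\|m\|_\infty\le K/\sqrt N$.

(a) For all $y,a\in\mathcal E$, $\ W_2(\pi^y,\pi^{y+a})+\|\nabla^2F(y+a)-\nabla^2F(y)\|_{\rm HS}\le C\|a\|$.

(b) For $e\in\mathcal R$ and $f\ne e$, $\ \mathbb E_y\|\nabla\Lambda_e\|^2+\mathbb E_y(\partial_e\partial_fF)^2=o(1)$.

(c) $\sum_{e\in\mathcal R}\operatorname{Var}_y\Theta_e=o(N)$ and $\sum_{e\in\mathcal R}|\mathbb E_y\Theta_e|=o(N^{3/2})$.

The proof is in Appendix A. Part (a) already gives (c) with $O$ in place of $o$, and the theorem rests on this improvement.

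Let $\nu$ be any law on the enlarged label set. Under $\mathbb P_\nu$ the labels are i.i.d. with law $\nu$. The law $\mathbb P_\nu^e$ is the same except that $\ell_e=\sf r$. Row and column permutations preserve $\mathbb P_\nu$ and can swap any two sites. Below, $C$ never depends on $\nu$ or $S$, while $C_\nu$ and the $o(\cdot)$ terms may depend on $\nu$.

**Lemma 3.** Under $\mathbb P^e_\nu$, $\operatorname{Var}\Lambda_e\to0$. If $\nu_{\sf r}>0$, then also $N\eta_e^2$ is uniformly integrable and $N\mathbb E\Theta_e^2\to0$.

*Proof.* A superscript $(f)$ indicates that site $f$ has been erased, and $y_{-f}$ denotes the remaining coordinates. Marginalizing a density averages its score, so

$$
\nabla F^{(f)}(y)=\mathbb E_y[\nabla F(y)\mid y_{-f}].\tag{11}
$$

*Concentration.* By Lemma 2(b) and the Poincaré inequality, $\operatorname{Var}_y\Lambda_e\to0$. Integration by parts gives $\mathbb E_y\Lambda_e=\mathbb E_y(\partial_eF)^2$. By (11), erasing $f\ne e$ lowers this quantity by

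$$
\mathbb E_y\operatorname{Var}(\partial_eF\mid y_{-f})\le Cd_f,\qquad d_f:=\mathbb E_y(\partial_e\partial_fF)^2.\tag{12}
$$

Since $\sum_fd_f\le C_0^2$ and $\max_fd_f\to0$, the variance over the labels vanishes by (7).

*Uniform integrability.* We work under $\mathbb P_\nu$ and put $n_e=(\mathbb E_y\eta_e^2)^{1/2}$. Then $\operatorname{Ent}\eta_e^2=\mathbb E\operatorname{Ent}_y\eta_e^2+\operatorname{Ent}n_e^2$. By the log-Sobolev inequality and Lemma 2(a),

$$
\sum_e\operatorname{Ent}_y\eta_e^2\le C\,\mathbb E_y\|\nabla\eta\|_{\rm HS}^2\le CN.
$$

We apply (7) to $n_e$ as a function of the labels and the rows of $u$ and $v$. Setting one such row to zero changes $m$, and hence $\eta$, by $O(1)$ in norm. After summing over $e$, these variables contribute $O(N)$.

For an observed site $f$, let $q^0$ be the law of $y_f$ given $y_{-f}$. Let $q^m$ be the density in $y_f$ proportional to $e^{-F(y+m)}$. By (11),

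$$
\eta-\eta^{(f)}=\big(\eta-\mathbb E_y[\eta\mid y_{-f}]\big)+\int\nabla F(y+m)\,(q^0-q^m)(dy_f).
$$

The derivative of $\log(q^0/q^m)$ is $\eta_f$, so (3) gives $W_2^2(q^0,q^m)\le C\,\mathbb E_y[\eta_f^2\mid y_{-f}]$. Since $\nabla F$ is Lipschitz,

$$
\sum_e(n_e-n_e^{(f)})^2\le\mathbb E_y\|\eta-\eta^{(f)}\|^2\le C\,\mathbb E_y\big(\|\partial_f\eta\|^2+\eta_f^2\big).
$$

The sum over $f$ is $O(N)$ by Lemma 2(a). Thus $\sum_e\operatorname{Ent}\eta_e^2\le C_\nu N$, and also $\sum_e\mathbb E\eta_e^2\le CN$. By exchangeability, $N\eta_e^2$ has bounded mean and bounded entropy, so it is uniformly integrable. This persists after conditioning on $\ell_e=\sf r$.

*The bound on $\Theta_e$.* Under $\mathbb P^e_\nu$, Lemma 2(c) and exchangeability give $N\mathbb E\operatorname{Var}_y\Theta_e\to0$, and $\sqrt N\,\mathbb E_y\Theta_e\to0$ in probability. Integration by parts gives $|\mathbb E_y\Theta_e|=|\mathbb E_y[\eta_e\partial_eF]|\le Cn_e$. Since $Nn_e^2$ is uniformly integrable, the convergence holds in $L^2$. ∎

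### C. The Information Carried by a Single Entry

Under $\mathbb P^e_\nu$, put $t=Y_e$, and let $\mathcal D_e$ consist of $S$, the labels and all other observations. An observation with label $\ell$ at site $e$ is obtained as $t+\xi^\ell$. Define

$$
\rho_N=\rho_N(\nu)=1/\mathbb E\Lambda_e\in[c,C],\qquad I_\ell(e)=I(X;t+\xi^\ell\mid\mathcal D_e),\qquad I_\emptyset(e)=0.
$$

Let $R_\ell(e,f)$ be the increase of $\mathbb E\Lambda_e=\mathbb E(\partial_eF)^2$ when the label of $f$ is set to $\ell$ instead of $\emptyset$. Put $R_\ell=\sum_{f\ne e}R_\ell(e,f)$.

**Lemma 4.** If $\nu_{\sf r}>0$, there are numbers $0\le a_e\le C_\nu/N$ and $b_N\ge0$, not depending on $\ell$, such that uniformly in $e$ and $S$,

$$
I_\ell(e)=a_eJ_\ell(\rho_N)+o(1/N),\qquad R_\ell=b_NJ_\ell(\rho_N)+o(1).
$$

*Proof.* For a density $q$ and $t\sim q$, let $\mathsf v_\ell(q)=\operatorname{Var}\mathbb E[t\mid t+\xi^\ell]$. If $q$ is Gaussian with variance $\rho$, Tweedie's formula gives $\mathsf v_\ell(q)=\rho^2J_\ell(\rho)$. On $c$-SLC densities, $\mathsf v_\ell$ is bounded and Lipschitz for $W_2$. Indeed, it is a variance minus an MMSE, and the optimal estimators are $1$-Lipschitz.

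*Step 1: the conditional law is nearly Gaussian.* Let $q_X(t)\propto e^{-F(Y-m)}$ be the density of $t$ given $(X,\mathcal D_e)$. By the Poincaré inequality in $y_e$,

$$
\mathbb E\Big(\partial_eF(y)-\frac{y_e-\mathbb E[y_e\mid y_{-e}]}{\rho_N}\Big)^2\le C\operatorname{Var}\Lambda_e\to0.\tag{13}
$$

By (3), $q_X$ is therefore close in $W_2$ to a Gaussian with variance $\rho_N$, and

$$
\mathsf v_\ell(q_X)-\rho_N^2J_\ell(\rho_N)\to0\quad\text{in probability}.\tag{14}
$$

This step does not require $\nu_{\sf r}>0$.

*Step 2: the signal acts by an exponential tilt.* The density $q_0(t)\propto e^{-F(Y)}$ depends only on $\mathcal D_e$. The first two derivatives of $\log(q_X/q_0)$ are $\eta_e$ and $\Theta_e$. Put

$$
\beta=\mathbb E[\eta_e\mid X,\mathcal D_e],\qquad\bar\beta=\mathbb E[\beta\mid\mathcal D_e],\qquad\delta=\beta-\bar\beta.
$$

Let $q^\beta\propto q_0e^{\beta t}$, $q_*=q^{\bar\beta}$ and $\varepsilon={\rm KL}(q_X\|q^\beta)$. All these densities are $c$-SLC. By (3) and Lemma 3,

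$$
\mathbb E\varepsilon\le C\,\mathbb E(\eta_e-\beta)^2\le C\,\mathbb E\Theta_e^2=o(1/N).\tag{15}
$$

Conditional expectations preserve uniform integrability, so $N\delta^2$ is uniformly integrable, uniformly in $S$.

Let $Q$ denote convolution with the law of $\xi^\ell$, and let $\bar q=\mathbb E[q_X\mid\mathcal D_e]$. Then

$$
I_\ell(e)=\mathbb E\,{\rm KL}(Qq_X\|Qq_*)-\mathbb E\,{\rm KL}(Q\bar q\|Qq_*).\tag{16}
$$

*Step 3: the second term in (16).* The derivative of $\log(\bar q/q_*)$ is $\mathbb E[\eta_e\mid\mathcal D_e,t]-\bar\beta$. By data processing, (3) and (15), the second term is at most $C\,\mathbb E(\mathbb E[\delta\mid\mathcal D_e,t])^2+o(1/N)$.

By uniform integrability, $\sqrt N\delta$ is the sum of a variable bounded by a constant $K'$ and a variable that is arbitrarily small in $L^2$. Both can be taken centered given $\mathcal D_e$. By Pinsker's inequality, the conditional mean of the bounded part given $(\mathcal D_e,t)$ has second moment at most

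$$
CK'^2I(X;t\mid\mathcal D_e)\le CK'^2\,\mathbb E\,{\rm KL}(q_X\|q_0)\le CK'^2\,\mathbb E\eta_e^2\to0.
$$

The second term in (16) is thus $o(1/N)$.

*Step 4: the first term in (16).* Under $q_*$, let $\hat t(s)$ and $\varsigma(s)$ be the conditional mean and variance of $t-\mathbb E_{q_*}t$ given $t+\xi^\ell=s$. The conditional laws and all their exponential tilts are $c$-SLC, so their second and third cumulants are bounded. Since $q^\beta\propto q_*e^{\delta t}$, uniformly in $s$,

$$
\log\frac{Qq^\beta}{Qq_*}(s)=\delta\,\hat t(s)+\frac{\delta^2}2\big(\varsigma(s)-\operatorname{Var}_{q_*}t\big)+O\big(\delta^2\min\{1,|\delta|\}\big).
$$

We average over $s\sim Qq_X$. The function $\hat t$ is $1$-Lipschitz. Under $q_*$ it has mean zero, and its covariance with $t$ is $\mathsf v_\ell(q_*)$. Comparing $q_X$ with $q^\beta$ by (3), and expanding in $\delta$, gives

$$
\mathbb E_{Qq_X}\hat t=\delta\,\mathsf v_\ell(q_*)+O\big(\sqrt\varepsilon+|\delta|\min\{1,|\delta|\}\big).
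$$

The function $\varsigma-\operatorname{Var}_{q_*}t$ is bounded and has mean $-\mathsf v_\ell(q_*)$ under $Qq_*$. The total variation and $W_2$ distances between $q_X$ and $q_*$ are $O(\sqrt\varepsilon+|\delta|)$. Finally, ${\rm KL}(Qq_X\|Qq^\beta)\le\varepsilon$. Together with (14), these facts give

$$
{\rm KL}(Qq_X\|Qq_*)=\frac{\delta^2}2\big(\rho_N^2J_\ell(\rho_N)+r_N\big)+O(\varepsilon+|\delta|\sqrt\varepsilon),
$$

where $r_N$ is bounded and tends to zero in probability. Uniform integrability and (15) prove the first claim, with $a_e=\frac12\rho_N^2\mathbb E\delta^2$.

*Step 5: the formula for $R_\ell$.* Give both $e$ and $f$ the label $\sf r$. Degrading an observation averages the score, as in (11), so

$$
R_\ell(f,e)=\mathbb E\operatorname{Var}\big(\mathbb E[\partial_fF\mid y_{-e},\,y_e+\xi^\ell]\ \big|\ y_{-e}\big).
$$

By exchangeability, $R_\ell(e,f)=R_\ell(f,e)$. Hence $\nu_{\sf r}R_\ell$ is the same expression under $\mathbb P^e_\nu$, summed over the coordinates of the vector $\mathsf h=(\partial_fF)_{f\in\mathcal R\setminus\{e\}}$.

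We have $\|\partial_e\mathsf h\|\le C_0$ and $\|\partial_e^2\mathsf h\|\le\|\nabla\Lambda_e\|$. Apply the Poincaré inequality twice in $y_e$, and use Lemma 2(b). This shows that, up to $o(1)$ in $L^2$, $\mathsf h$ is affine in $y_e$ with slope $\vartheta=\mathbb E[\partial_e\mathsf h\mid y_{-e}]$. Therefore $\nu_{\sf r}R_\ell=\mathbb E[\|\vartheta\|^2\mathsf v_\ell(q_X)]+o(1)$, and (14) completes the proof. ∎

We also need bounds that survive when $\nu_{\sf r}$ vanishes.

**Lemma 5.** For all $\nu$, $\ell$ and $S$, $\ \sum_eI_\ell(e)\le CN$ and $0\le R_\ell\le C$.

*Proof.* By data processing it suffices to take $\ell=\sf r$. We adjoin fresh observations $t'_f=m_f+z_f+\sqrt\tau G_f$. Under $\mathbb P_\nu$,

$$
I_{\sf r}(e)=I(X;t'_e\mid\mathcal D_e)\le I(X;Y_e\mid\mathcal D_e)+I(X;t'_e\mid Y,S).
$$

The first term is at most $C\,\mathbb E\eta_e^2$, by (3) as in Step 3. For the second, the law of $m+z$ given $(X,Y)$ is the translate of $\pi^y$ by $m$. By Lemma 2(a), it is within $C\|m\|$ in $W_2$ of $\pi^{y+m}$, which depends only on $Y$. After Gaussian smoothing, the divergence between the $e$-th marginals is at most their squared $W_2$ distance divided by $2\tau$. Summing over $e$ gives $C\,\mathbb E\|m\|^2\le CN$.

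For $R_{\sf r}$, take $m=0$ and work under $\mathbb P^e_\nu$. We have $\partial_eF=(y_e-\mathbb E[z_e\mid y])/\tau$. Thus $\tau^2R_{\sf r}(e,f)$ is the decrease in the MMSE of $z_e$ when $t_f'$ is added to $y_{-f}$. By (12), adding $y_f$ first decreases this MMSE by at most $C\,\mathbb Ed_f$, and these terms sum to $O(1)$. Adding $t'_f$ afterwards decreases it by $\mathbb Eg_f^2$, where $g_f=\mathbb E[z_e\mid y,t_f']-\mathbb E[z_e\mid y]$.

Fix $y$ and put $\bar g_f(z_f)=\mathbb E[g_f\mid y,z_f]$. Gaussian integration by parts gives $\mathbb E(\bar g_f')^2\le\mathbb Eg_f^2/\tau$. By the Poincaré inequality for $\pi^y$,

$$
\sum_f\mathbb Eg_f^2=\operatorname{Cov}\Big(z_e,\sum_f\bar g_f(z_f)\Big)\le C\Big(\sum_f\mathbb Eg_f^2\Big)^{1/2}.
$$

The sum is therefore bounded. ∎

### D. Final Steps

*Proof of Theorem 1.* Let $\theta=\rho_*\Phi(\Delta_*)\in(0,1]$. Let $\nu(s)$, $0\le s\le2$, be the piecewise linear path through

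$$
\nu(0)=\delta_{\sf g},\qquad\nu(1)=\theta\delta_{\sf r}+(1-\theta)\delta_\emptyset,\qquad\nu(2)=p.
$$

Then $\nu_{\sf r}(s)>0$ for $0<s<2$. By (10) and $J_{\sf r}(\rho)=1/\rho$,

$$
\sum_\ell\dot\nu_\ell(s)J_\ell(\rho_*)=0.\tag{17}
$$

We first show that $\rho_N(s)\to\rho_*$. At $s=0$, the score of the Gaussian model at site $e$ is a conditional expectation of the score under $\mathbb P^e_{\nu(0)}$. Hence (13) and (14) give

$$
\Phi_N(\Delta_*)=\mathbb E\big(\mathbb E[\partial_eF\mid y_{-e},\,y_e+\xi^{\sf g}]\big)^2=\frac1{\rho_N(0)+\Delta_*-\tau}+o(1).
$$

Lemma 1(a) and (9) now yield $\rho_N(0)\to\rho_*$.

Expectations are multilinear in the laws of the individual labels. Therefore

$$
\frac d{ds}\rho_N^{-1}=\sum_\ell\dot\nu_\ell R_\ell,\qquad\frac d{ds}I(X;Y\mid S)=\sum_e\sum_\ell\dot\nu_\ell I_\ell(e).\tag{18}
$$

Lemmas 4 and 5 with $\ell=\sf r$ show that $b_N\le C+o(1)$. Each $J_\ell$ is Lipschitz on $[c,C]$. By (17),

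$$
\Big|\frac d{ds}\rho_N^{-1}\Big|\le C\,|\rho_N^{-1}-\rho_*^{-1}|+\varepsilon_N(s).
$$

Here $\varepsilon_N(s)\to0$ for almost every $s$, and $\varepsilon_N$ can be taken uniformly bounded by Lemma 5. Grönwall's inequality gives $\rho_N(s)\to\rho_*$ for all $s$.

By Lemma 4 and (17), the second derivative in (18) is now $o(N)$ for almost every $s$, uniformly in $S$. By Lemma 5 it is at most $CN$ in absolute value. Dominated convergence shows that the mutual informations at $s=0$ and $s=2$ differ by $o(N)$. These are the mutual informations of (2) and (1). ∎

## VI. Conclusion and Future Work

Under (A1)–(A3), missing entries and entrywise noise affect the IT limits of a spiked model with correlated noise through one number, $\Delta_*$. The RI model thus describes a class of problems that have no rotational symmetry. For general priors, the spectral equations of [1], evaluated at $\mu_{\Delta_*}$, become a prediction for (1) with the same status as for (2).

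Our proof uses convexity, the symmetry of the noise and its additive form. It does not cover heavy tails, binary observations or nonconvex potentials. It is also open whether an efficient algorithm for (1) matches the performance of OAMP on (2).

## Appendix A. Proof of Lemma 2

The labels are fixed throughout. We write $U'(x)$ for the matrix $(U'_{\ell_e}(x_e))_e$, and similarly for higher derivatives. Note that $U'''$ and $U''''$ vanish on $\mathcal R$.

### A. Derivatives of the Potential

For $a\in\mathcal E$ let $\tilde a=\begin{pmatrix}0&a\\a^\top&0\end{pmatrix}$. Up to a constant, $H(z)=\frac N2\operatorname{Tr}w(\tilde z/\sqrt N)$. The derivatives of this trace are given by divided differences of $w'$. In particular, $c_0\preceq\nabla^2H\preceq C_0$.

For $j=3,4$, the divided difference is an integral of $w^{(j)}$ over a simplex, and $w^{(j)}$ has an integrable Fourier transform. Hence $\nabla^jH[a_1,\dots,a_j]$ is an integral, against a complex measure of bounded total variation, of terms

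$$
N^{1-j/2}\operatorname{Tr}\big(O_1\tilde a_{\pi(1)}\cdots O_j\tilde a_{\pi(j)}\big).\tag{19}
$$

Here $\pi$ is a permutation, and the $O_i$ are unitary functions of $\tilde z$. Since $\sum_e\tilde E_e^2\preceq M$, every linear contraction $P$ of $\mathcal E$ and every matrix $B$ satisfy

$$
\sum_e\|\widetilde{PE_e}\,B\|^2\le\sum_e\|\tilde E_eB\|^2\le M\|B\|^2.\tag{20}
$$

The same holds with $B$ on the left.

For $\zeta=(z,x)\in\mathcal E^2$, let $A(\zeta)$ be the symmetric operator $b\mapsto\nabla^2H(z)b+U''(x)\circ b$. Write $A'[\mathsf c]$ and $A''[\mathsf c,\mathsf c']$ for its derivatives in unit directions $\mathsf c,\mathsf c'\in\mathcal E^2$. Let $P,Q$ be contractions of $\mathcal E$ whose off-diagonal entries are at most $\kappa$ in absolute value, where $\kappa\ge N^{-1/2}$. Put $\mathsf p^e=PE_e$ and $\mathsf q^e=QE_e$. Then

$$
\|A'[\mathsf c]\|_{\rm HS}\le C,\qquad\|A'[\mathsf c]b\|\le C\big(N^{-1/2}\|b\|_{\rm op}+\max_{f\notin\mathcal R}|b_f|\big),\tag{21}
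$$
$$
\|A'[\mathsf c]\mathsf p^e\|\le C\kappa\ \ (e\in\mathcal R),\qquad|\langle\mathsf q^e,A'[\mathsf c]\mathsf p^f\rangle|\le C\kappa\ \ (e\ne f),\tag{22}
$$
$$
\sum_{e\in\mathcal R}\sup_{\mathsf c'}\langle\mathsf q^e,A''[\mathsf c,\mathsf c']\mathsf p^e\rangle^2\le C\kappa^2,\qquad\sum_e|\langle\mathsf q^e,A''[\mathsf c,\mathsf c']\mathsf p^e\rangle|\le C.\tag{23}
$$

For the part coming from $H$, (21) and (22) follow from (19), (20) and Hölder's inequality for traces. In a trace with the four factors $\mathsf c,\mathsf c',\mathsf p^e,\mathsf q^e$, the factors split into two cyclically adjacent pairs. One pair contains $\mathsf c$, the other contains $\mathsf c'$, and each contains one of $\mathsf p^e,\mathsf q^e$. The trace is at most the product of the norms of the pairs. Applying (20) to the first pair gives the bound $CM/N^2\le C\kappa^2$ in (23). Applying it to both pairs gives the bound $CM/N$.

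For the part coming from $U$, (21) is immediate and implies the first bound in (22). The second uses $\|\mathsf q^e\circ\mathsf p^f\|\le2\kappa$. For (23), use $|\mathsf q^e_f|\le\kappa$ when $e\in\mathcal R$ and $f\notin\mathcal R$, together with $\sum_e(\mathsf p^e_f)^2\le1$ and $\sum_e(\mathsf q^e_f)^2\le1$.

### B. Reduction to a Finite Time Horizon

The Langevin diffusion for $\pi^{y+a}$ is

$$
dz_t=-\big[\nabla H(z_t)+U'(x_t)\big]dt+\sqrt2\,dW_t,\qquad x_t=z_t-y-a.\tag{24}
$$

Put $\zeta_t=(z_t,x_t)$ and $A_t=A(\zeta_t)\succeq c_0$. Let $P_{t,s}$ be the propagator in (4), so that $\|P_{t,s}\|_{\rm op}\le e^{-c_0(t-s)}$.

Two solutions with the same $W$ and parameters $a,a'$ satisfy

$$
\|z_t-z_t'\|\le e^{-c_0t}\|z_0-z_0'\|+C\|a-a'\|.
$$

In particular, the stationary solutions started at time $-\infty$ stay within $C\|a-a'\|$ of each other. This proves the $W_2$ bound in part (a). Duhamel's formula and (21) give

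$$
\|P_{t,s}-P'_{t,s}\|_{\rm HS}\le C(t-s)e^{-c_0(t-s)}\sup_{s\le r\le t}\|\zeta_r-\zeta_r'\|.\tag{25}
$$

We have $\partial_eF=\mathbb E_{\pi^y}\partial_eH$, so $\partial_f\partial_eF=\operatorname{Cov}_{\pi^y}(\partial_eH,U'_f)$. By (4),

$$
\nabla^2F(y)=\int_0^\infty\mathbb E\big[\nabla^2H(z_t)\,P_{t,0}\operatorname{diag}U''(x_0)\,\big|\,y\big]dt
$$

for the stationary solution with $a=0$. Comparing the two stationary solutions by (21) and (25) completes the proof of part (a).

For $e\in\mathcal R$ and $f\ne e$, the identity $\partial_eF=(y_e-\mathbb E_{\pi^y}z_e)/\tau$ and (4) give

$$
\Lambda_e=\frac1\tau-\frac1{\tau^2}\int_0^\infty\mathbb E[P_{t,0}(e,e)\mid y]\,dt,\qquad\partial_f\partial_eF=-\frac1\tau\int_0^\infty\mathbb E[P_{t,0}(e,f)U_f''(x_0)\mid y]\,dt.\tag{26}
$$

Fix $T\ge1$. From now on we start (24) at the true noise $z_0=z$, with $y=z_0+\xi$ on the observed sites. Here $\xi$ includes the Gaussian smoothing. The solution on $[0,2T]$ is a smooth function of the *inputs* $(z_0,\xi,W,a)$. We write $P^a_{t,s}$ when the dependence on $a$ matters.

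Given $y$, the solution with $a=0$ is stationary. The solution with parameter $a$ can be coupled to within $Ce^{-c_0t}\|a\|$ of the stationary one. Apply (26) with the time origin moved to $T$. Using (25) for this replacement and for the tail $t>2T$, we obtain, for $e\in\mathcal R$,

$$
\Lambda_e(y+a)-\Lambda_e(y)=-\frac1{\tau^2}\int_T^{2T}\mathbb E\big[P^a_{t,T}(e,e)-P^0_{t,T}(e,e)\,\big|\,y\big]dt+r_e,\qquad\sum_{e\in\mathcal R}r_e^2\le Ce^{-cT}\|a\|^2.\tag{27}
$$

### C. Sign Symmetry and Delocalization

Let $D$ be the differential with respect to all inputs, with directions in $W$ measured in the Cameron–Martin norm. We write $\|DB\|$ for its operator norm and $\partial_b$ for the derivative in a unit direction $b$. Differentiating (24) gives $\|D\zeta_t\|\le C_T$. Put $L=\log N$ and

$$
[\![B]\!]=\sup_{\|a\|_\infty\le K/\sqrt N}\big(\mathbb E|B|^L\big)^{1/L}.
$$

A maximum over polynomially many variables costs only a constant factor in this norm.

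Negating one row, or one column, of all inputs negates the same row or column of $z_t$ and $x_t$. It also preserves the law of $(z_0,\xi,W)$. We call an $\mathcal E$-valued function *odd* if it transforms like $z_t$ under all these operations.

**Lemma 6.** (a) If a scalar function $B$ changes sign when some fixed row or column of the inputs is negated, then $[\![B]\!]\le C\sqrt L\,[\![\,\|DB\|\,]\!]$.

(b) If $B$ is odd, then $[\![\,N^{-1/2}\|B\|_{\rm op}+\|B\|_\infty]\!]\le C\sqrt L\,[\![\,\|DB\|\,]\!]$.

Both statements remain true if $B$ depends on further independent random parameters that are included in the expectation.

*Proof.* Write $(z_0,\xi)$ as a Lipschitz image of a Gaussian and apply (5), conditionally on any further parameters. Given $\omega$, the variable $DB(\omega)\omega'$ is centered Gaussian with covariance at most $C\|DB\|^2I$. In the scalar case its $L$-th moment norm is at most $C\sqrt L\|DB\|$. In the matrix case, a net argument bounds the $L$-th moment norm of its operator norm by $C\sqrt N\|DB\|$.

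It remains to bound the means. In (a), the mean vanishes when the relevant row or column of $a$ is zero. That point is reached along an admissible segment of length $O(1)$, so the mean contributes at most $C[\![\,\|DB\|\,]\!]$. In (b), the mean vanishes at $a=0$, which is at distance $O(\sqrt N)$. This proves the bound on the operator norm. The bound on $\|B\|_\infty$ follows from (a). ∎

Let $\kappa_{t,s}=N^{-1/2}+\max_{e\ne f}|P_{t,s}(e,f)|$. If $e$ and $f$ lie in different rows, then $P_{t,s}(e,f)$ changes sign with the row of $e$. Otherwise it changes sign with the column of $e$. Moreover,

$$
\partial_bP_{t,s}=-\int_s^tP_{t,r}\,A_r'[\partial_b\zeta_r]\,P_{r,s}\,dr.\tag{28}
$$

Lemma 6(a) and (22) therefore give

$$
[\![\kappa_{t,s}]\!]\le N^{-1/2}+C_T\sqrt L\int_s^t\big([\![\kappa_{t,r}]\!]+[\![\kappa_{r,s}]\!]\big)dr.
$$

By Grönwall's inequality in $t-s$, $[\![\kappa_{t,s}]\!]\le N^{-1/2}e^{C_T\sqrt L}$. The propagator is Lipschitz in both times. A grid of mesh $1/N$ then shows that $\kappa:=\sup_{s\le t\le2T}\kappa_{t,s}$ satisfies

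$$
[\![\kappa]\!]\le N^{-1/2+o(1)}.\tag{29}
$$

For $e\in\mathcal R$, (22) and (28) give $\|DP_{t,T}(e,e)\|\le C_T\kappa$. Letting $a\to0$ in (27), and using (26), we get

$$
\|\nabla\Lambda_e\|+|\partial_e\partial_fF|\le C_T\,\mathbb E[\kappa\mid y]+Ce^{-cT}.
$$

Part (b) follows by letting $N\to\infty$ and then $T\to\infty$.

### D. The Second-Order Estimate

Fix $t\in[T,2T]$ and weights $|\epsilon_e|\le1$, and let

$$
\Psi=\sum_{e\in\mathcal R}\epsilon_eP_{t,T}(e,e).
$$

We prove, uniformly in $t$, that

$$
[\![\,\|D\nabla_a\Psi\|\,]\!]\le\begin{cases}N^{o(1)}&\text{for deterministic weights},\\N^{-1/2+o(1)}&\text{for independent random signs}.\end{cases}\tag{30}
$$

For $T\le r\le t$ put $\mathsf p^e_r=P_{r,T}E_e$ and $\mathsf q_r^e=P_{t,r}^\top E_e$. Define $g_r=(g_r^1,g_r^2)\in\mathcal E^2$ by

$$
\langle\mathsf c,g_r\rangle=\sum_{e\in\mathcal R}\epsilon_e\langle\mathsf q_r^e,A_r'[\mathsf c]\mathsf p_r^e\rangle,
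$$

and put $g_r=0$ for $r<T$. By (28), $\partial_b\Psi=-\int_0^t\langle g_r,\partial_b\zeta_r\rangle dr$.

*The differential of $g_r$.* We have $Dg_r=\sum_{e\in\mathcal R}\epsilon_e\mathsf M_e$, where

$$
\langle\mathsf c,\mathsf M_eb\rangle=\langle\mathsf q^e,A''[\mathsf c,\partial_b\zeta_r]\mathsf p^e\rangle+\langle\partial_b\mathsf q^e,A'[\mathsf c]\mathsf p^e\rangle+\langle A'[\mathsf c]\mathsf q^e,\partial_b\mathsf p^e\rangle.
$$

Consider the four families $A'[\mathsf c]\mathsf p^e$, $A'[\mathsf c]\mathsf q^e$, $\partial_b\mathsf p^e$ and $\partial_b\mathsf q^e$, indexed by $e\in\mathcal R$. By (22) and (28), each member has norm at most $C_T\kappa$, uniformly in the unit direction. By (21) and (28), the squared norms in each family sum to at most $C_T$ for every fixed unit direction. Together with (23), this gives

$$
\sum_e\|\mathsf M_eb\|^2+\sum_e\|\mathsf M_e^\top\mathsf c\|^2\le C_T\kappa^2,\qquad\sum_e|\langle\mathsf c,\mathsf M_eb\rangle|\le C_T.
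$$

Let $\Omega=\sup_r[\![\,\|Dg_r\|\,]\!]$. The second bound gives $\Omega\le C_T$ for deterministic weights. The operators $\mathsf M_e$ jointly factor through a space of dimension at most $2(NM)^2$, so (6) applies. With the first bound and (29), it gives $\Omega\le N^{-1/2+o(1)}$ for random signs.

*The adjoint equation.* If $b$ is a direction in $a$, then $\partial_bz_r=\int_0^rP_{r,s}(U''(x_s)\circ b)\,ds$ and $\partial_bx_r=\partial_bz_r-b$. Hence

$$
\nabla_a\Psi=\int_0^t\big(g_s^2-U''(x_s)\circ B_s\big)ds,\qquad B_s=\int_s^tP_{r,s}^\top(g_r^1+g_r^2)\,dr.\tag{31}
$$

The functions $g^1_r$, $g^2_r$ and $B_s$ are odd, because the sign attached to site $e$ appears once in $\mathsf p^e$ and once in $\mathsf q^e$. The process $B$ solves $-\dot B_s=g_s^1+g_s^2-A_sB_s$ with $B_t=0$. Differentiating this equation and using (21), we get

$$
\|DB_s\|\le C_T\int_s^t\big(\|Dg_r\|+N^{-1/2}\|B_r\|_{\rm op}+\|B_r\|_\infty\big)dr.
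$$

Lemma 6(b) closes the inequality:

$$
[\![\,\|DB_s\|\,]\!]\le C_T\Omega+C_T\sqrt L\int_s^t[\![\,\|DB_r\|\,]\!]\,dr.
$$

Thus $[\![\,\|DB_s\|\,]\!]\le N^{o(1)}\Omega$, and the same bound holds for $[\![\,\|B_s\|_\infty]\!]$. By (31),

$$
\|D\nabla_a\Psi\|\le C_T\int_0^t\big(\|Dg_s\|+\|DB_s\|+\|B_s\|_\infty\big)ds,
$$

which proves (30).

### E. Proof of Part (c)

Put $\Delta_e=P^m_{t,T}(e,e)-P^0_{t,T}(e,e)$. Then

$$
\sum_{e\in\mathcal R}\epsilon_e\Delta_e=\int_0^1\langle\nabla_a\Psi(\theta m),m\rangle\,d\theta,\qquad\|m\|^2\le CN.
$$

Take random signs. The Poincaré inequality in $(z_0,\xi,W)$ and (30) give

$$
\sum_{e\in\mathcal R}\operatorname{Var}\Delta_e=\mathbb E_\epsilon\operatorname{Var}\sum_{e\in\mathcal R}\epsilon_e\Delta_e\le N^{-1+o(1)}\|m\|^2\le N^{o(1)}.
$$

Next take $\epsilon_e=\operatorname{sign}\mathbb E\Delta_e$. Since $\nabla_a\Psi$ is odd, its mean vanishes at $a=0$. By (30), $\|\mathbb E\nabla_a\Psi(\theta m)\|\le N^{o(1)}\|m\|$, so $\sum_{e\in\mathcal R}|\mathbb E\Delta_e|\le N^{1+o(1)}$.

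Conditional expectation given $y$ does not increase variances. Inserting both bounds into (27) with $a=m$ gives

$$
\sum_{e\in\mathcal R}\operatorname{Var}_y\Theta_e\le N^{o(1)}+Ce^{-cT}N,\qquad\sum_{e\in\mathcal R}|\mathbb E_y\Theta_e|\le N^{1+o(1)}+Ce^{-cT}N^{3/2},
$$

where $C$ does not depend on $T$. Let $N\to\infty$ and then $T\to\infty$. ∎

## Appendix B. Proof of Lemma 1

Part (a) is a rectangular analogue of a result in [18]. We give a direct proof.

*Part (a).* The matrix $y$ is centered and SLC, so $\|y\|_{\rm op}/\sqrt N$ is bounded by a constant up to exponentially small tails. Let $\mathcal F(\psi)$ be the functional maximized in (8). By the product rule, the divergence of $y\mapsto(yy^\top/N)^jy$ is

$$
\sum_{i=0}^j\operatorname{Tr}(yy^\top/N)^i\operatorname{Tr}(y^\top y/N)^{j-i}+O(N).
$$

Integration by parts then gives

$$
\frac1{NM}\mathbb E\|\nabla F(y)-\psi(yy^\top/N)y\|^2=\Phi_N(\Delta)-\mathcal F(\psi)+o(1).\tag{32}
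$$

In particular, $\liminf\Phi_N\ge\Phi$.

For the converse, write $F(y)=f(s)$, where $s$ is the vector of ordered singular values. The matrix $\nabla F(y)$ has the singular vectors of $y$, with coefficients $\partial_if(s)$. The function $f$ is invariant under signed permutations and has a $C_0$-Lipschitz gradient. Hence

$$
|\partial_if-\partial_jf|\le C_0|s_i-s_j|,\qquad|\partial_if|\le C_0s_i.
$$

At $\bar s=\mathbb Es$ we can therefore write $\partial_if(\bar s)=\sqrt N\varphi_N(\bar s_i/\sqrt N)$ for an odd $C_0$-Lipschitz function $\varphi_N$. Each $s_i$ is $1$-Lipschitz in $y$, so the Poincaré inequality gives $\mathbb E\|s-\bar s\|^2\le CN$. Thus

$$
\mathbb E\sum_i\big(\partial_if(s)-\sqrt N\varphi_N(s_i/\sqrt N)\big)^2\le CN=o(NM).
$$

Every subsequence has a further subsequence along which $\varphi_N$ converges locally uniformly. Approximating the limit by $x\psi(x^2)$ makes the left side of (32) arbitrarily small along it. Hence $\limsup\Phi_N\le\Phi$. The second claim now follows from (32).

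*Part (b).* For $\Delta>0$ we have $\nabla^2F=\Delta^{-1}-\Delta^{-2}\operatorname{Cov}(z\mid y)$. The Brascamp–Lieb and Cramér–Rao inequalities give

$$
(\Delta+1/c_0)^{-1}\preceq\nabla^2F\preceq(\Delta+1/C_0)^{-1}.
$$

Also $\Phi_N=\mathbb E\operatorname{Tr}\nabla^2F/NM$, and along the heat flow $-\Phi_N'=\mathbb E\|\nabla^2F\|_{\rm HS}^2/NM$. Therefore

$$
\Phi_N^2\le-\Phi_N'\le\frac{\Phi_N}{\Delta+1/C_0}.
$$

In the limit, $\sigma^2(\Delta)=1/\Phi(\Delta)-\Delta$ is continuous and nondecreasing, with values in $[1/C_0,1/c_0]$. Moreover $(\Delta+1/C_0)\Phi(\Delta)$ is nondecreasing, so $\Delta\Phi(\Delta)$ increases strictly from $0$ to $1$. The same computation in one dimension shows that $\sigma^2J(\xi^\ell+\sigma G)\in(0,1]$ is nondecreasing in $\sigma$.

System (9) is equivalent to $\sigma^2=\sigma^2(\Delta)$ together with

$$
\Delta\Phi(\Delta)+\sum_{\ell\ne\emptyset}p_\ell\,\sigma^2(\Delta)\,J\big(\xi^\ell+\sigma(\Delta)G\big)=1.
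$$

The left side is continuous and strictly increasing. It is at most $1$ at $\Delta=0$ and exceeds $1$ for large $\Delta$, so there is exactly one root. After smoothing, the left side is jointly continuous in $(\Delta,\tau)$, which gives the continuity of the root. ∎

## Appendix C. Proof of Theorem 2

By Corollary 1 it suffices to treat (2). Let $y=z+\sqrt{\Delta_*}G$, and put

$$
Z=y/\sqrt N,\qquad\mathbf Y=Z+\lambda uv^\top/N,\qquad\Gamma=\mathbf Y\mathbf Y^\top.
$$

The Gaussian vectors $u,v$ are independent of $Z$. Hence their quadratic forms in polynomials of $Z$ and $Z^\top$, divided by $N$, converge in every $L^q$ to the corresponding normalized traces, and mixed forms vanish.

Expanding powers of $\Gamma$ shows that the joint spectral measure of $u/\sqrt N$ and $\mathbf Yv/\sqrt N$ for $\Gamma$ converges. Its limit is a deterministic, compactly supported $2\times2$ matrix measure $\boldsymbol\chi$. The Woodbury identity gives $\boldsymbol\chi_{11}=\chi$, as in [8], [10].

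We identify the vector $A(\Gamma)u+B(\Gamma)\mathbf Yv$ with $(A,B)\in L^2(\boldsymbol\chi)$, so that limits of $N^{-1}\mathbb E\langle\cdot,\cdot\rangle$ become inner products. Substituting $Z=\mathbf Y-\lambda uv^\top/N$ shows that, for any polynomial $\psi$, the vectors $\psi(ZZ^\top)u$ and $\psi(ZZ^\top)Zv$ have this form up to $o(\sqrt N)$, with polynomial $A$ and $B$.

*Upper bound.* For bounded continuous $f$, the estimator $f(\Gamma)(u+G/\sqrt h)$ has limiting error

$$
\int(1-f)^2d\chi+\frac1h\int f^2d\mu_*.
$$

Let $f$ approximate, in $L^2(\chi+\mu_*)$, the indicator of a $\mu_*$-null set carrying the singular part of $\chi$. This gives $\limsup_N{\rm mmse}^*_N(h)\le1-m_{\sf u}$ for every $h>0$.

*Lower bound.* Put $\Xi=\nabla F(y)/\sqrt N$ and

$$
\mathsf s_1=u-\lambda\Xi v,\qquad\mathsf s_2=\mathbf Y(v-\lambda\Xi^\top u).
$$

By Lemma 1(a) and the independence of $(u,v)$ and $y$, we may replace $\Xi$ by $\psi(ZZ^\top)Z$ with arbitrarily small normalized error. Thus $\mathsf s_1$ and $\mathsf s_2$ define elements of $L^2(\boldsymbol\chi)$.

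Let $G,G'$ be the noises in $S_h$. Integration by parts in the posterior of $(u,v)$ given $(\mathbf Y,S_h)$ gives

$$
\mathbb E\langle\phi,\mathsf s_1-\sqrt h\,G\rangle=\mathbb E\operatorname{div}_u\phi,\qquad\mathbb E\langle\phi,\mathsf s_2-\sqrt h\,\mathbf YG'\rangle=\mathbb E\operatorname{div}_v(\mathbf Y^\top\phi).\tag{33}
$$

Taking $\phi=A(\Gamma)u+B(\Gamma)\mathbf Yv$ with polynomial $A,B$, we obtain

$$
\langle(A,B),\mathsf s_1\rangle=\int A\,d\mu_*,\qquad\langle(A,B),\mathsf s_2\rangle=\int\gamma B\,d\mu_*.\tag{34}
$$

These are equalities of compactly supported vector measures, so they extend to all Borel pairs in $L^2(\boldsymbol\chi)$.

Let $\mathcal N$ be the closed span of the polynomial multiples of $\mathsf s_1$ and $\mathsf s_2$. Let $(A_0,B_0)$ be the component of $u=(1,0)$ orthogonal to $\mathcal N$. By (34), $A_0$ and $\gamma B_0$ vanish $\mu_*$-almost everywhere. The value $B_0(0)$ is irrelevant, because $\boldsymbol\chi_{22}$ has no atom at $0$. Hence $(A_0,B_0)$ is supported on a $\mu_*$-null set, and such a set has $\chi$-mass at most $m_{\sf u}$. By the Cauchy–Schwarz inequality,

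$$
\|(A_0,B_0)\|^2=\langle(A_0,B_0),(1,0)\rangle\le\|(A_0,B_0)\|\sqrt{m_{\sf u}}.
$$

For each $\varepsilon>0$ we can therefore write $u=A_1(\Gamma)\mathsf s_1+A_2(\Gamma)\mathsf s_2+r$, with polynomials $A_1,A_2$ that do not depend on $h$ and with $\limsup_NN^{-1}\mathbb E\|r\|^2\le m_{\sf u}+\varepsilon$.

Let $\hat u=\mathbb E[u\mid\mathbf Y,S_h]$. The choice $\phi=A_j(\Gamma)\hat u$ in (33) has zero divergence, so $|\mathbb E\langle\hat u,A_j(\Gamma)\mathsf s_j\rangle|\le C_\varepsilon\sqrt h\,N$. Consequently,

$$
\mathbb E\|\hat u\|^2=\mathbb E\langle\hat u,u\rangle\le C_\varepsilon\sqrt h\,N+\big(\mathbb E\|\hat u\|^2\,\mathbb E\|r\|^2\big)^{1/2}.
$$

Since ${\rm mmse}_N^*(h)=1-N^{-1}\mathbb E\|\hat u\|^2$, letting $N\to\infty$, then $h\downarrow0$, and then $\varepsilon\downarrow0$ gives the matching lower bound $1-m_{\sf u}$. ∎
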